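# Spurious Point Identification in Sign-Restricted SVARs

Claude

*Autonomous unpublished manuscript*

**Summary.** We study set-identified Structural Vector Autoregressions in which the responses to one shock are sign-restricted up to a horizon $K$ that grows with the sample size $T$. The data come from a fixed stationary Gaussian VAR whose responses decay at rate $\rho$ and satisfy the restrictions with a margin. The fitted lag length is at least $K$ plus the true order and grows subpolynomially, and the reduced-form prior is locally flat. We show that Bayesian inference has a sharp threshold at the horizon $k_T=\log T/(2\log(1/\rho))$. If $K-k_T\to-\infty$, robust Bayesian inference recovers the identified set. If $K-k_T\to+\infty$, the standard posterior and the entire class of robust posteriors each collapse to a single impulse vector, although the identified set has nonempty interior. That vector is chosen by sampling noise and can lie anywhere in the identified set. As a consequence, no band with credibility exactly $1-\alpha$ is consistent. Uncalibrated projection of the Wald ellipsoid remains valid and consistent on both sides of the threshold.

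**Keywords:** Sign-restricted SVARs, Robust Bayesian inference, Posterior inconsistency, Projection method.

## 1. Introduction

A sign-restricted Structural Vector Autoregression (SVAR) describes a shock by the direction in which it moves certain variables for a number of periods (Uhlig (2005)). Many structural models satisfy such restrictions and fit the data equally well. The impulse responses are therefore only set-identified.

The large-sample theory for these models is well known. A standard Bayesian posterior spreads over the identified set according to the prior (Poirier (1998), Moon and Schorfheide (2012), Baumeister and Hamilton (2015)). The robust Bayesian approach of Giacomini and Kitagawa (2021) [GK] removes this dependence on the prior and recovers the whole set. Gafarov, Meier and Montiel Olea (2025) [GMM] show that projecting a Wald ellipsoid gives conservative bands, and they calibrate its radius to remove the excess robust credibility.

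This theory holds the list of restrictions fixed, so every nonzero restricted response is eventually large relative to its standard error. In a given sample, however, a response can die out before the last restricted horizon. Restrictions at those horizons may be true, and they seem harmless.

This paper shows that they are not harmless. We fix a stationary Gaussian VAR, use a locally flat prior, and let the last restricted horizon grow together with the fitted lag length. Our main result shows that, beyond an explicit horizon of order $\log T$, the model *appears point-identified* to both the standard and the robust Bayesian. Credible intervals shrink to a point, and the prior on the rotation matrix stops mattering. The point is random. If the identified set leaves the sign of a response open, then each sign is reported as almost certain, and as robust to the prior, in a nonvanishing fraction of samples.

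The result changes the interpretation of projection conservatism. Beyond the threshold, a band can be consistent only if its credibility exceeds the nominal level. The baseline projection of GMM is consistent, and a band with calibrated credibility is not.

Section 2 gives an overview. Section 3 presents the model and the main results, and Section 4 draws their consequences for credible sets. Section 5 treats short horizons and baseline projection. Section 6 works out an example, and Section 7 concludes.

## 2. Overview and Related Literature

### 2.1. Overview

A simple case shows the mechanism. Let the data be standard Gaussian white noise. Fit a VAR with at least $K$ lags, and require the response of the first variable to be nonnegative at horizons $0,\dots,K$. Let the unit vector $q$ index the shock. In the population, only the restriction at horizon zero constrains $q$.

For fixed $K$, the Bernstein–von Mises theorem shows that the large-sample posterior density of $q$ under the uniform prior is proportional to
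$$\mathbf 1\{q_1\ge0\}\prod_{k=1}^K\Phi(Z_k'q),$$
where $Z_1,\dots,Z_K$ are independent standard normal vectors of estimation errors. The posterior thus favors shocks whose estimation errors happen to have the required sign.

Each $-\log\Phi(Z_k'q)$ is exponentially distributed. The log posterior odds between two orthogonal admissible shocks are therefore the difference of two independent Gamma$(K,1)$ variables. Already for $K=5$, one of these observationally equivalent shocks is favored by more than ten to one with probability $0.44$.

**The Threshold:** The effect does not require responses that are exactly zero. In a stationary model the true responses decay like $\rho^k$, while their standard errors in a long VAR stay of order $T^{-1/2}$. The two meet at
$$k_T\equiv\frac{\log T}{2\log(1/\rho)}.$$
With $N$ restricted horizons beyond $k_T$, the posterior concentrates in a ball whose radius is at most of order $N^{-1/4}$. As an indication of magnitudes, $T=178$ gives $k_T\approx5$, $12$ and $51$ for $\rho=0.6$, $0.8$ and $0.95$.

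**Robust Bayesian Credibility:** Varying the prior for $q$ given the reduced form does not help. The robust Bayesian discards reduced-form draws whose identified set is empty. Beyond the threshold almost every draw is discarded. Nearly all the survivors have very small identified sets, located in the same place.

**Remedies:** Baseline projection needs no modification. A Bayesian can restore consistency by dropping the horizons at which the restricted responses are not clearly different from zero.

**Scope:** The results are asymptotic and pointwise in the data generating process. They do not cover unit roots, a lag length shorter than $K$, or priors that put an atom on the true lag order. We do not characterize the case of bounded $K-k_T$, and we do not claim that the rate $N^{-1/4}$ is sharp.

### 2.2. Related Literature

a) GK prove consistency of robust Bayesian inference for a fixed set of restrictions under a continuity condition, and frequentist coverage under a differentiability condition. Kitagawa, Montiel Olea, Payne and Velez (2020) show that credible sets for nondifferentiable functions can lose coverage. That failure occurs at special parameter values and involves errors that vanish with $T$. The failure studied here involves errors of order one, on an open set of finite-order VARs.

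b) Inoue and Kilian (2024) argue that the uniform prior matters little when identification is tight, and Read and Zhu (2026) develop samplers for that case. Our results show that low acceptance rates, narrow posterior identified sets and insensitivity to the prior can all occur when the identified set is wide. We make no claim about the applications in those papers.

c) Estimated bounds are known to be biased inward when many inequalities nearly bind; see Chernozhukov, Lee and Rosen (2013) and Menzel (2014). Granziera, Moon and Schorfheide (2018) use moment-inequality methods for frequentist inference in SVARs. Our question is what a posterior does after conditioning on the exponentially unlikely event that all the inequalities hold. The closest analogue we know is the behavior of flat priors with many weak instruments in Chamberlain and Imbens (1996).

d) Two ingredients of the proofs come from elsewhere. The covariance structure of impulse responses in long VARs is due to Lütkepohl (1988). Controlling a random measure through the convexity of its log normalizing constant in a Gaussian field is a device from statistical mechanics; see Aizenman and Wehr (1990).

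## 3. Basic Model, Main Assumptions, and Bayesian Results

### 3.1. Model

The data, including the presample, come from the stationary VAR
$$Y_t=A_{0,1}Y_{t-1}+\dots+A_{0,p_0}Y_{t-p_0}+L_0\eta_t,\qquad \eta_t\sim\text{i.i.d. }\mathcal N(0,I_n),\quad n\ge2,$$
where $L_0$ is the Cholesky factor of a positive definite $\Sigma_0$. The researcher fits $p$ lags, using the Gaussian likelihood conditional on the presample. The reduced-form parameter is $\mu=(A,\Sigma)$, of dimension $d=n^2p+n(n+1)/2$. Its true value is $\mu_0$, and its least squares estimator is $\widehat\mu=(\widehat A,\widehat\Sigma)$.

Let $C_k(A)$ be the moving average coefficients and $L(\Sigma)$ the Cholesky factor. Write $\Theta_k(\mu)\equiv C_k(A)L(\Sigma)$ and $\Theta_k\equiv\Theta_k(\mu_0)$. The structural matrix is $B=L(\Sigma)Q$, with $Q$ orthogonal. The responses to the first shock are $\Theta_k(\mu)q$, where $q\equiv Qe_1$.

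**Restrictions:** Let $S$ be a nonzero matrix with $n$ columns and full row rank. The researcher imposes
$$S\,\Theta_k(\mu)\,q\ge0,\qquad k=0,\dots,K.\tag{3.1}$$
The researcher may also impose a fixed finite list of restrictions on any of the shocks,
$$\varphi_j\big(\Theta_0(\mu)Q,\dots,\Theta_{k_0}(\mu)Q\big)\ge0,\tag{3.2}$$
where the $\varphi_j$ are continuous. Let $\mathcal Q_K(\mu)$ be the set of orthogonal matrices that satisfy (3.1) and (3.2). The population sets $\mathcal Q_K(\mu_0)$ decrease to $\mathcal Q_\infty\equiv\bigcap_K\mathcal Q_K(\mu_0)$, which we call the *identified set*.

**Bayesian Set-up:** Let $\Pi_T$ be the posterior for $\mu$ before the restrictions are imposed. We consider two procedures.

- The *standard* Bayesian draws $(\mu,Q)$ from $\Pi_T\otimes\nu$ and keeps the draw if $Q\in\mathcal Q_K(\mu)$, as in Uhlig (2005) and Arias, Rubio-Ramírez and Waggoner (2018). Here $\nu$ is Haar measure, or any probability measure bounded below by a positive multiple of it.
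- The *robust* Bayesian conditions $\Pi_T$ on $\mathcal Q_K(\mu)\ne\emptyset$ and allows every conditional prior on $\mathcal Q_K(\mu)$, as in GK.

For a set $\mathcal F$ of orthogonal matrices, let $\kappa(\mathcal F)=\nu(\mathcal F)$ in the first case and $\kappa(\mathcal F)=\mathbf 1\{\mathcal F\neq\emptyset\}$ in the second. In both cases $\kappa$ is monotone, subadditive and at most one. For a Borel set $\mathcal A$ of pairs $(\mu,Q)$ with sections $\mathcal A_\mu$, define
$$\overline P_T(\mathcal A)\equiv\frac{\int\kappa(\mathcal Q_K(\mu)\cap\mathcal A_\mu)\,\Pi_T(d\mu)}{\int\kappa(\mathcal Q_K(\mu))\,\Pi_T(d\mu)}.$$
For the standard Bayesian this is the posterior probability of $\mathcal A$. For the robust Bayesian it is the largest posterior probability over all conditional priors. The *credibility* of $\mathcal A$ is $1-\overline P_T(\mathcal A^c)$.

### 3.2. Assumptions

Let $\mathcal Q^\circ$ be the set of $Q$ for which (3.2) holds strictly at $\mu_0$ and all entries of $\rho^{-k}S\Theta_kq$, $k\ge0$, exceed a common positive constant. The rate $\rho$ is the one in the next assumption.

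**Assumption 3.1.** *For some $\rho\in(0,1)$, $\sup_k\rho^{-k}\|\Theta_k\|<\infty$. The set $\mathcal Q^\circ$ is nonempty and dense in $\mathcal Q_\infty$.*

The set $\mathcal Q^\circ$ is open. Thus the restrictions are correctly specified, and the identified set has nonempty interior. When there are no restrictions of the form (3.2), density follows from nonemptiness by taking positive combinations of impulse vectors.

In that case the assumption holds, for example, whenever $S$ consists of rows of $I_n$ and the VAR is stable with positive coefficients. Indeed, by the Perron–Frobenius theorem, $\rho^{-k}C_k$ then converges to a positive matrix, where $\rho$ is the dominant root. These VARs form an open subset of the VAR($p_0$) parameter space.

**Assumption 3.2.** *The sequences $K=K_T$ and $p=p_T$ satisfy $K\to\infty$, $p\ge K+p_0$ and $\log p=o(\log T)$.*

**Assumption 3.3.** *The prior for $\mu$ has density $\pi_T$ with respect to $|\Sigma|^{-(n+1)/2}dA\,d\Sigma$, with $\pi_T(\mu_0)>0$ and*
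$$\sup_\mu\log\frac{\pi_T(\mu)}{\pi_T(\mu_0)}\le T^{o(1)},\qquad\sup_{|\mu-\mu_0|\le T^{-1/3}}\Big|\log\frac{\pi_T(\mu)}{\pi_T(\mu_0)}\Big|\to0.$$

This covers the diffuse prior $\pi_T\equiv1$. It also covers Normal-inverse-Wishart priors with a fixed proper inverse-Wishart component and with prior mean and precision bounded by a power of $p$, such as conjugate Minnesota priors with fixed tightness.

### 3.3. Main results concerning Bayesian inference

Let $b\equiv\lceil k_T\rceil$ and $N\equiv K-b+1$. When positive, $N$ counts the restricted horizons beyond the threshold.

**Theorem 3.1 (Spurious Point Identification).** *Suppose Assumptions 3.1–3.3 hold and $K-k_T\to+\infty$.*

*(a) For each of the two procedures there is a statistic $\widehat q_T$ on the unit sphere such that, for every $M_T\to\infty$ and every fixed $k$,*
$$\overline P_T\Big(|q-\widehat q_T|+|\Theta_k(\mu)q-\Theta_k\widehat q_T|>M_TN^{-1/4}\Big)\overset{p}{\to}0.$$

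*(b) There are $c,C>0$ such that $e^{-CN}\le\Pi_T(\mathcal Q_K(\mu)\ne\emptyset)\le e^{-cN}$ with probability tending to one.*

**Theorem 3.2 (The Limit Point is Random).** *Under the conditions of Theorem 3.1, for every $Q^*\in\mathcal Q_\infty$ and every $\epsilon>0$,*
$$\liminf_{T\to\infty}P\big(|\widehat q_T-Q^*e_1|<\epsilon\big)>0.$$

**Proof.** See Appendices A.4 and A.5. ∎

This means that every admissible shock is singled out by the posterior in a positive fraction of samples. The data have the same distribution for every true $Q$, so the selection says nothing about which admissible model is true.

## 4. Credible Sets and Calibrated Projection

Fix responses $\lambda_h=e_{i_h}'\Theta_{k_h}(\mu)q$, $h=1,\dots,H$, with $e_{i_h}'\Theta_{k_h}\ne0$. Let $\mathcal I_h$ be the set of values of $\lambda_h$ at $\mu_0$ as $Q$ ranges over $\mathcal Q_\infty$, and let $[\underline v_h,\overline v_h]$ be its convex hull. Since $\mathcal Q^\circ$ is open, $\mathcal I_h$ contains a nondegenerate interval.

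A *band* is a product of $H$ intervals. It is *consistent* if its endpoints converge in probability to the $\underline v_h$ and $\overline v_h$.

**Corollary 4.1 (Failure of Credible Sets).** *Under the conditions of Theorem 3.1, the following hold for both procedures and every $\alpha\in(0,1)$.*

*(a) The shortest interval for $\lambda_h$ with credibility at least $1-\alpha$ has length $O_p(N^{-1/4})$. Its probability of containing $\mathcal I_h$ tends to zero. Its coverage of the true response, averaged over $\mathcal I_h$ with Lebesgue measure, also tends to zero.*

*(b) If $\underline v_h<0<\overline v_h$, then $\{\lambda_h>0\}$ has credibility above $1-\alpha$ with probability asymptotically bounded away from zero. The same holds for $\{\lambda_h<0\}$.*

*(c) There is $\epsilon>0$ such that, with probability asymptotically bounded away from zero, no band with credibility at most $1-\alpha$ contains $\times_h[\underline v_h+\epsilon,\overline v_h-\epsilon]$. In particular, no sequence of such bands is consistent.*

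**Proof.** Theorem 3.1 gives the bound on the length in (a), and the second claim follows. By Fubini's theorem, the integral of the coverage probability over $\mathcal I_h$ is the expected Lebesgue measure of the intersection of the interval with $\mathcal I_h$. This tends to zero by bounded convergence.

For (b), apply Theorems 3.1 and 3.2 at a $Q^*$ whose response has the required sign.

For (c), choose $Q^*\in\mathcal Q^\circ$ whose $H$ responses all lie strictly between their bounds. This is possible because finitely many hyperplanes cannot cover an open subset of the sphere. For small $\epsilon$, these responses lie in the interior of $\times_h[\underline v_h+\epsilon,\overline v_h-\epsilon]$. By the two theorems, this rectangle has credibility above $1-\alpha$ with probability bounded away from zero, and so does every band that contains it. ∎

**Calibrated Projection:** Let $X_t\equiv(Y_{t-1}',\dots,Y_{t-p}')'$. The Wald statistic based on the Gaussian variance formula is
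$$W_T(\mu)\equiv\operatorname{tr}\Big[\widehat\Sigma^{-1}(A-\widehat A)\sum_tX_tX_t'\,(A-\widehat A)'\Big]+\frac T2\operatorname{tr}\Big[\big(\widehat\Sigma^{-1}(\Sigma-\widehat\Sigma)\big)^2\Big].$$
The projection band with radius $r$ reports the infimum and supremum of each $\lambda_h$ over $W_T(\mu)\le r^2$ and $Q\in\mathcal Q_K(\mu)$. The baseline band of GMM uses $r^2=\chi^2_{d,1-\alpha}$. Their calibrated band uses a radius, assumed to exist, that gives robust credibility exactly $1-\alpha$.

Corollary 4.1(c) shows that the calibrated band is inconsistent beyond the threshold. One could instead keep the draws with an empty identified set and count them as covered. By Theorem 3.1(b), every band would then have credibility tending to one, and the calibration would have no solution.

## 5. Short Horizons and Baseline Projection

The next result shows that the threshold is sharp. It allows the last restricted horizon to depend on the data.

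**Theorem 5.1 (Consistency Below the Threshold).** *Suppose Assumptions 3.1–3.3 hold. Impose (3.1) up to a possibly random horizon $\widehat K\le K$, with $\widehat K\to\infty$ and $\widehat K-k_T\to-\infty$ in probability.*

*(a) For every compact $\mathcal F\subset\mathcal Q^\circ$ and every open $\mathcal U\supset\mathcal Q_\infty$,*
$$\Pi_T\big(\mathcal F\subset\mathcal Q_{\widehat K}(\mu)\subset\mathcal U\big)\overset p\to1.$$

*(b) The shortest robust credible intervals are consistent, and so is calibrated projection when it exists. If $\nu(\mathcal Q_\infty\setminus\mathcal Q^\circ)=0$, the standard posterior of $Q$ converges to $\nu(\cdot\mid\mathcal Q_\infty)$ in total variation, in probability.*

*(c) Whatever the behavior of $K-k_T$, the conditions on $\widehat K$ are satisfied by*
$$\widehat K=\max\big\{k\le K:\ \sqrt T\,\|S\Theta_l(\widehat\mu)\|\ge\log T\text{ for all }l\le k\big\},\qquad\max\emptyset\equiv0.$$

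The rule in (c) does not require knowledge of $\rho$. It loses no identifying information in the limit.

**Theorem 5.2 (Validity of Baseline Projection).** *Suppose Assumptions 3.1 and 3.2 hold. The baseline projection band is consistent. It contains the responses of all models in $\mathcal Q_K(\mu_0)$ with asymptotic probability at least $1-\alpha$.*

**Proof.** See Appendix A.6 for both theorems. ∎

## 6. An Example

Let $Y_t=\rho Y_{t-1}+\eta_t$, with scalar $\rho\in(0,1)$ and $n\ge3$. Restrict only the response of the first variable, so that $S=e_1'$. Use the diffuse prior and Haar measure.

In the population, every restriction in (3.1) says $q_1\ge0$. The dynamic restrictions are therefore true and redundant. The identified set for the response of variable $i\ge2$ at horizon $k$ is $[-\rho^k,\rho^k]$. Here the failure of calibration is complete.

**Proposition 6.1.** *In this example, suppose Assumption 3.2 holds and $K-k_T\to+\infty$. Fix finitely many responses of variables $2,\dots,n$. Any sequence of bands with standard or robust credibility at most $1-\alpha$ contains $\times_h\mathcal I_h$ with probability tending to zero.*

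**Proof.** Fix a small $\epsilon>0$. For a unit vector $x$ with $x_1=0$, let $\mathcal D(x)$ be the event $\{\overline P_T(|Be_1-x|>\epsilon)\le1/3\}$.

Rotating variables $2,\dots,n$ leaves the law of the data, the priors and the restrictions unchanged, and it rotates $Be_1$ in the same way. Hence $P(\mathcal D(x))$ does not depend on $x$. By subadditivity of $\overline P_T$, the events $\mathcal D(x)$ are disjoint for points more than $2\epsilon$ apart. Since $n\ge3$, there are at least $1/\epsilon$ such points, so $P(\mathcal D(x))\le\epsilon$.

By Theorem 3.1, $\widehat q_T$ is then within $\epsilon/2$ of some $\pm e_i$, $i\ge2$, with probability at most $2n\epsilon+o(1)$. Otherwise $|\widehat q_{T,i}|\le1-\epsilon^2/8$ for all $i\ge2$. In that case Theorem 3.1 shows that $\times_h\mathcal I_h$ has credibility above $1-\alpha$, except on an event of vanishing probability. Let $\epsilon\to0$. ∎

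In this example, calibration lowers the asymptotic coverage of the identified set from at least $1-\alpha$ to zero.

## 7. Conclusion

Insensitivity to the prior on rotations is often read as evidence that a conclusion follows from the data and the restrictions. We showed that it can also be produced by sampling noise. In a long, stationary Gaussian VAR with a locally flat prior, true sign restrictions imposed well beyond the horizon $k_T$ make standard and robust posteriors concentrate on a random admissible shock.

Two safeguards follow. One is to restrict only the horizons at which the responses are estimated to be clearly nonzero. The other is to report the baseline projection band next to any credible set.

## Appendix: Proofs

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm and $\|\cdot\|$ is the operator norm. The constants $c,C>0$ do not depend on $T$ and may change from line to line. "W.h.p." means with probability tending to one. We use repeatedly that $K,p,d\le T^{o(1)}$ and $\rho<\sqrt T\rho^b\le1$.

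### A.1. Reduction to a Gaussian experiment

Let $p'=p-p_0$. Let $\widetilde X_t$ stack $\eta_{t-1},\dots,\eta_{t-p'}$ and the vector $(Y_{t-p'-1}',\dots,Y_{t-p}')'$, the latter standardized to have identity covariance. Then $E\widetilde X_t\widetilde X_t'=I$, and $\widetilde X_t=R_TX_t$ for an invertible matrix with $\|R_T\|\le C$.

Define the local parameter $h=(h_A,h_\Sigma)\in\mathbb R^d$, with $h_\Sigma$ symmetric, by
$$A=A_0+T^{-1/2}L_0h_AR_T,\qquad L_0'\Sigma^{-1}L_0=I-\sqrt{2/T}\,h_\Sigma.$$
Write $\mu(h)$ for this parameter, $\widehat h$ for the coordinates of $\widehat\mu$, and $h_1,\dots,h_{p'}$ for the first $p'$ blocks of size $n\times n$ of $h_A$. Let $\mathbb B=\{|h|\le T^{1/10}\}$.

We will condition on exponentially rare events, so we need a Gaussian approximation with small *relative* error.

**Lemma A.1.** *On an enlarged probability space there is $Z\sim\mathcal N(0,I_d)$ such that the following hold, with $\gamma_Z\equiv\mathcal N(Z,I_d)$.*

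*(a) $|\widehat h-Z|=O_p(T^{-1/3})$ and $\sup_{h\in\mathbb B}\big|W_T(\mu(h))-|h-Z|^2\big|\overset p\to0$. W.h.p., $\{W_T\le T^{1/10}\}\subset\mu(\mathbb B)$.*

*(b) Under Assumption 3.3, $\sup_{\mathbb B}|d\Pi_T/d\gamma_Z-1|\overset p\to0$. W.h.p., $\Pi_T(\mathbb B^c)+\gamma_Z(\mathbb B^c)\le\exp(-T^{1/6})$.*

**Proof.** The score
$$\Xi=(\Xi_A,\Xi_\Sigma)=\Big(T^{-1/2}\sum_t\eta_t\widetilde X_t',\ (2T)^{-1/2}\sum_t(\eta_t\eta_t'-I)\Big)$$
has mean zero and covariance $I_d$. Each coordinate is a centered quadratic form in the innovations, with a symmetric kernel $M_i$ satisfying $|M_i|^2=1/2$. The coordinates of $\widetilde X_t$ are linear filters with uniformly summable coefficients, so $\|M_i\|\le CT^{-1/2}$.

For centered Gaussian quadratic forms with identity covariance, the Malliavin–Stein bound of Nourdin, Peccati and Réveillac (2010) shows that the 1-Wasserstein distance to $\mathcal N(0,I_d)$ is at most $(8\sum_{i,j}|M_iM_j|^2)^{1/2}$. Hence there is a coupling with $E|\Xi-Z|\le Cd/\sqrt T$.

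The entries of $\widehat V=T^{-1}\sum_t\widetilde X_t\widetilde X_t'$ have variance $O(1/T)$, so $\|\widehat V-I\|=O_p(d/\sqrt T)$. Moreover,
$$\widehat h_A=\Xi_A\widehat V^{-1},\qquad L_0^{-1}\widehat\Sigma L_0^{-1\prime}=I+\sqrt{2/T}\,\Xi_\Sigma-\widehat h_A\widehat V\widehat h_A'/T.$$
This gives the first claim in (a). Substitution in $W_T$ gives $W_T(\mu(h))=|h-\widehat h|^2(1+O_p(T^{-2/5}))$ uniformly on $\mathbb B$. It also shows that, w.h.p., $W_T\le T^{1/10}$ implies $|h-\widehat h|\le CT^{1/20}$. This proves (a).

On $\mathbb B$, a Taylor expansion shows that the log likelihood ratio differs from $\langle h,\Xi\rangle-|h|^2/2$ by at most
$$CT^{-1/2}|h|^2\big(|h|(1+\|\widehat V\|)+|\Xi|\big)+|h|^2\|\widehat V-I\|=o_p(1).$$
Replacing $\Xi$ by $Z$ adds another $o_p(1)$. The prior density of $h$ is constant on $\mathbb B$ up to a factor $1+o(1)$. Thus $d\Pi_T/d\gamma_Z$ is constant on $\mathbb B$ up to a factor $1+o_p(1)$.

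If $\pi_T\equiv1$, the posterior of $\Sigma^{-1}$ is Wishart with $T-np$ degrees of freedom and scale $(T\widehat\Sigma)^{-1}$. Given $\Sigma$, $h_A$ is normal with mean $\widehat h_A$ and covariance $\widehat V^{-1}\otimes L_0^{-1}\Sigma L_0^{-1\prime}$. Normal and chi-square tail bounds give $\Pi_T(\mathbb B^c)\le\exp(-cT^{1/5})$ w.h.p., and the same bound holds for $\gamma_Z$. A general prior multiplies the bound by at most $\exp(T^{o(1)})$. Both measures give $\mathbb B$ mass tending to one, so the constant density ratio tends to one. ∎

Define
$$t_k(h)\equiv\sqrt T\,C_k(A_0)L(\Sigma),\qquad\xi_k(h)\equiv\sum_{l=1}^k\Theta_{k-l}h_l.$$
For $|h_\Sigma|\le T^{1/10}$ we have $t_k=\sqrt T\,\Theta_k(I+O(T^{-2/5}))$, so $|t_k|\le C\rho^{k-b}$. If $h$ is drawn from $\gamma_Z$, its unconditional law is $\mathcal N(0,2I_d)$, and $\sup_kE|\xi_k(h)|^2\le C$.

**Lemma A.2.** *For large $T$ the following hold.*

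*(a) For $k\le K$, $\Theta_k(\mu(h))$ depends only on $h_\Sigma,h_1,\dots,h_k$. Uniformly in $k\le K$ and $h\in\mathbb B$,*
$$\sqrt T\,\Theta_k(\mu(h))=t_k+\xi_k+O(T^{-1/4}).$$

*(b) For each open $\mathcal U\supset\mathcal Q_\infty$ there is a fixed $k$ such that $\mathcal Q_k(\mu(h))\subset\mathcal U$ for all $h\in\mathbb B$.*

*(c) Let $\mathcal F\subset\mathcal Q^\circ$ be compact. For $h\in\mathbb B$ and $Q\in\mathcal F$, (3.2) holds and all entries of $St_kq$ are at least $c\rho^{k-b}$. Moreover, there is $c_{\mathcal F}>0$ such that $\mathcal F\subset\mathcal Q_{k'}(\mu(h))$ whenever $h\in\mathbb B$, $k'\le\min(K,b)$, and $|\xi_k|\le c_{\mathcal F}\rho^{k-b}$ for all $k\le k'$.*

**Proof.** Let $h(z)=\sum_{l\le p'}h_lz^l$. Modulo $z^{p'+1}$, the lag polynomials satisfy $A(z)=L_0(I-T^{-1/2}h(z))L_0^{-1}A_0(z)$. Inverting,
$$\sum_k\Theta_k(\mu(h))z^k=\Big(\sum_k\Theta_kz^k\Big)\big(I-T^{-1/2}h(z)\big)^{-1}L_0^{-1}L(\Sigma)\pmod{z^{p'+1}}.$$
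On $\mathbb B$, $\sum_l|h_l|\le T^{1/10+o(1)}$. Expanding the inverse gives (a), with a remainder of order $T^{-3/10+o(1)}$.

By compactness, $\mathcal Q_k(\mu_0)\subset\mathcal U$ for some $k$. Continuity of these finitely many restrictions gives (b). The margin that defines $\mathcal Q^\circ$ is Lipschitz in $Q$, so it is bounded away from zero on $\mathcal F$. Together with (a), this gives (c). ∎

### A.2. A Gaussian vector conditioned on a cone

In Appendices A.2–A.5, $N\to\infty$. Vectors in $\mathbb R^{nN}$ have blocks indexed by $k=b,\dots,K$.

Let $\Psi$ be the block lower triangular matrix with blocks $\Theta_{k-l}$. Its inverse is banded, with blocks $L_0^{-1},-L_0^{-1}A_{0,1},\dots,-L_0^{-1}A_{0,p_0}$. Hence $\|\Psi\|+\|\Psi^{-1}\|\le C$. Define
$$\mathcal K\equiv\{w:\ S(\Psi w)_k\ge0\text{ for all }k\},\qquad f(x)\equiv\log P\big(\mathcal N(x,I)\in\mathcal K\big).$$

Let $s'$ be the first row of $S$, let $\mathbf s$ stack $N$ copies of $s$, and set $u\equiv\Psi'\mathbf s/|\Psi'\mathbf s|$. The norm $|\Psi'\mathbf s|$ lies between $c\sqrt N$ and $C\sqrt N$. The entries of $u$ are $O(N^{-1/2})$, and $u'w\ge0$ on $\mathcal K$. Finally, let $D\equiv\operatorname{diag}(e^{-\beta(k-b)}I_n)$ for a small fixed $\beta>0$.

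**Lemma A.3.**

*(a) $f$ is concave and $\nabla^2f\succeq-I$.*

*(b) $|\nabla f(x)|^2\le-2f(x)\le C(N+|x|^2)$.*

*(c) For each $C'$ there is $c'>0$ such that, for all $x$ and $w\sim\mathcal N(x,I)$, $P(w\in\mathcal K,\ u'w\le c'\sqrt N)\le e^{-C'N}$.*

*(d) For large $N$, $u'\nabla f(x)\ge c\sqrt N$ whenever $|x|\le3n\sqrt N$ and $|u'x|\le N^{1/4}$.*

*(e) $|D\nabla f(x)|\le C(1+|Dx|)$.*

**Proof.** Let $E_x$ refer to $w\sim\mathcal N(x,I)$ conditioned on $\mathcal K$. Then $\nabla f=E_xw-x$ and $\nabla^2f=\operatorname{Cov}_x(w)-I$. A convolution of log-concave functions is log-concave (Prékopa (1973)). This proves (a).

By Jensen's inequality, $\exp(\theta'\nabla f(x))\le E_x\exp(\theta'(w-x))\le\exp(|\theta|^2/2-f(x))$. Taking $\theta=\nabla f(x)$ gives the first inequality in (b). The cone $\{y:Sy\ge0\}$ contains a ball. Therefore $\mathcal K$ contains a set of volume at least $c^N$ on which $|w|\le C\sqrt N$, which gives the second inequality.

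For (c), the vector $(s'(\Psi w)_k)_k\in\mathbb R^N$ is normal with covariance at least $cI$, so its density is at most $C^N$. On the event in question it lies in the simplex $\{y\ge0:\sum_ky_k\le Cc'N\}$. This simplex has volume $(Cc'N)^N/N!\le(eCc')^N$. Take $c'$ small.

For (d), parts (b) and (c) show that $u'w\ge c\sqrt N$ with conditional probability at least $1/2$. Since $u'w\ge0$ on $\mathcal K$, we get $u'\nabla f(x)\ge c\sqrt N/2-N^{1/4}$.

For (e), let $G=\Psi^{-1}D^2\Psi$. The map $e^{\tau G}$ multiplies each block of $\Psi w$ by a positive number, so it preserves $\mathcal K$. Changing variables in the integral that defines $f$ and differentiating at $\tau=0$ gives
$$E_x[(w-x)'Gw]=\operatorname{tr}G=\operatorname{tr}D^2\le C.$$
Write $G=DMD$, where $M=(D^{-1}\Psi^{-1}D)(D\Psi D^{-1})$. The two factors are obtained from $\Psi^{-1}$ and $\Psi$ by multiplying block $(k,l)$ by $e^{\beta(k-l)}$ and $e^{-\beta(k-l)}$, respectively. Since $\Psi^{-1}$ is banded and the $\Theta_k$ are summable, $\|M-I\|\le1/2$ for small $\beta$, uniformly in $N$. Hence
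$$\tfrac12E_x|Dw|^2\le C+\tfrac32|Dx|\,E_x|Dw|,$$
so $E_x|Dw|\le C(1+|Dx|)$. ∎

### A.3. The posterior weight of a small set of shocks

For a set $\mathcal A$ of pairs $(h,Q)$, define
$$m(\mathcal A)\equiv\int_{\mathbb B}\kappa\big(\mathcal Q_K(\mu(h))\cap\mathcal A_h\big)\,\gamma_Z(dh),$$
and let $m$ without an argument be the weight of the whole space.

Let $U$ be the $nN\times n$ matrix that stacks $h_b,\dots,h_K$, and let $h^-$ collect the other coordinates of $h$. Let $Z_U$ be the part of $Z$ that corresponds to $U$. W.h.p. $|Z_U|\le2n\sqrt N$, and $|DZ_U|=O_p(1)$.

The matrices $y_k=t_k+\xi_k$ satisfy $y_k-\sum_jA_{0,j}y_{k-j}=L_0h_k$ for $k\ge1$. Therefore $y_b,\dots,y_K$ stack to $\Psi(U+a)$, where $a=a(h^-)$ vanishes outside its first $p_0$ blocks and
$$|a|\le C\Big(1+\sum_{b-p_0\le k<b}|\xi_k|\Big).\tag{A.1}$$
We set $a=0$ if $|h_\Sigma|>T^{1/10}$.

By Lemma A.3(b), there is $C_0>1$ such that $\min_{|q|=1}f(Z_Uq)\ge-(C_0-1)N$ w.h.p. By (A.1) and normal tail bounds, there is then $C_1$ such that
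$$\mathcal G\equiv\{h\in\mathbb B:|U|+|a|\le C_1\sqrt N\}\quad\text{satisfies}\quad\gamma_Z(\mathcal G^c)\le e^{-(C_0+1)N}\ \text{ w.h.p.}$$

Since $S$ has full row rank, there is $\iota\in\mathbb R^{nN}$ with $|\iota|\le C\sqrt N$ such that all entries of each $S(\Psi\iota)_k$ equal one. Put $\delta=N^{-2}$. For a unit vector $\bar q$, define
$$E^\pm(\bar q)\equiv\{h:\ (U+a)\bar q\pm\delta\iota\in\mathcal K\}.$$
Let $h\in\mathcal G$ and $|q-\bar q|\le N^{-3}$. By Lemma A.2(a), $\sqrt TS\Theta_k(\mu(h))q=S(\Psi(U+a)\bar q)_k+o(\delta)$, uniformly over $b\le k\le K$. Thus, for such $h$ and $q$ and for large $T$,
$$h\in E^-(\bar q)\ \Longrightarrow\ \text{(3.1) holds for }b\le k\le K\ \Longrightarrow\ h\in E^+(\bar q).\tag{A.2}$$

Partition the unit sphere into at most $CN^{3n}$ Borel cells $\Delta_i$ of diameter at most $N^{-3}$, and pick a point $\bar q_i$ in each.

**Lemma A.4.**

*(a) For fixed $Q^*\in\mathcal Q^\circ$ and $q^*=Q^*e_1$, $\ \log m\ge f(Z_Uq^*)-C\log N-O_p(1)$.*

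*(b) Uniformly in $i$, $\ \log m(h\in\mathcal G,\ q\in\Delta_i)\le f(Z_U\bar q_i)+O_p(1)$.*

**Proof.** (a) Let $\mathcal F\subset\mathcal Q^\circ$ be a compact neighborhood of $Q^*$, and let
$$\mathcal E=\{|\xi_k|\le c_{\mathcal F}\rho^{k-b}\text{ for all }k<b\}.$$
This event depends only on $h^-$. We first show that $\log\gamma_Z(\mathcal E)=O_p(1)$.

Fix an integer $r$. By Chebyshev's inequality, the unconditional probability of a violation at some $k<b-r$ is at most $C\rho^{2r}$. Given $Z$ and $(h_l)_{l<b-r}$, the vector $(\xi_k)_{b-r\le k<b}$ is normal, with a fixed nonsingular covariance matrix and a tight mean.

For $\epsilon>0$, choose $r$ and then $C'$ so that the following event has unconditional probability at least $1-\epsilon/2$: there is no violation before $b-r$, and this mean has norm at most $C'$. By Markov's inequality, its $\gamma_Z$-probability is at least $1/2$ with probability at least $1-\epsilon$. On this event, the last $r$ inequalities hold with conditional probability bounded away from zero. This proves the claim.

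On $\mathcal E$ we have $|a|\le C$. With $x=Z_Uq^*$, parts (a), (b) and (e) of Lemma A.3 give, uniformly over $h^-\in\mathcal E$,
$$\log\gamma_Z(E^-(q^*)\mid h^-)=f(x+aq^*-\delta\iota)\ge f(x)+\nabla f(x)'(aq^*-\delta\iota)-C\ge f(x)-O_p(1).$$
Part (e) applies because $a$ is supported on the first $p_0$ blocks.

By Lemma A.2(c) and (A.2), every $Q$ within $N^{-3}$ of $Q^*$ is admissible when $h\in\mathcal E\cap E^-(q^*)\cap\mathcal G$. This ball of matrices has $\kappa$-weight at least $N^{-C}$. Since $\gamma_Z(\mathcal G^c)\le e^{f(x)-2N}$ w.h.p., part (a) follows.

(b) Let $x=Z_U\bar q_i$. By (A.2), the concavity of $f$, and parts (b) and (e) of Lemma A.3, the weight is at most
$$\int e^{f(x+a\bar q_i+\delta\iota)}\,d\gamma_Z\le e^{f(x)+o_p(1)}\int\exp\big(C(1+|DZ_U|)\,|a|\big)\,d\gamma_Z.$$
Under $\gamma_Z$, the $\xi_k$ in (A.1) are normal with $O_p(1)$ means and bounded variances. The last integral is therefore $O_p(1)$, and it does not depend on $i$. ∎

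Part (a) gives $m\ge e^{-C_0N}$ w.h.p. Since $N\le T^{o(1)}$, Lemma A.1(b) now yields
$$\sup_{\mathcal A}\big|\overline P_T(\mathcal A)-m(\mathcal A)/m\big|\overset p\to0.\tag{A.3}$$

### A.4. Proof of Theorem 3.1

Let $\omega\equiv U'u$ and $g\equiv Z_U'u$. Then $g\sim\mathcal N(0,I_n)$, and under $\gamma_Z$ we have $\omega\sim\mathcal N(g,I_n)$. Steps 1 and 2 show that admissible shocks point in the direction of $\omega$. Step 3 shows that this direction hardly varies across posterior draws. The bounds in Steps 1 and 2 hold w.h.p., simultaneously for all cells.

**Step 1: The component of $\omega$ along an admissible shock is large.** Given $h^-$, the vector $w=(U+a)\bar q_i+\delta\iota$ is normal with identity covariance. On $\mathcal G$ we have $u'w=\omega'\bar q_i+O(1)$, because the entries of $u$ are $O(N^{-1/2})$ and $a$ has at most $p_0$ nonzero blocks. By (A.2) and Lemma A.3(c), there is $c_1>0$ such that
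$$m\big(h\in\mathcal G,\ q\in\Delta_i,\ \omega'\bar q_i\le c_1\sqrt N\big)\le e^{-(C_0+1)N}\le e^{-N}m.$$

**Step 2: The orthogonal component is small.** Let $\kappa_i(h^-)$ be the $\kappa$-weight of the matrices $Q$ with $q\in\Delta_i$ that satisfy (3.2), and (3.1) for $k<b$. Set it to zero if $|h_\Sigma|>T^{1/10}$. By Lemma A.2(a), it depends only on $h^-$. By (A.2), on $\mathcal G$,
$$\kappa_i\mathbf 1_{E^-(\bar q_i)}\le\kappa\big(\mathcal Q_K(\mu(h))\cap\{q\in\Delta_i\}\big)\le\kappa_i\mathbf 1_{E^+(\bar q_i)}.$$

The translation $U\mapsto U+2\delta\iota\bar q_i'$ maps $E^+(\bar q_i)$ onto $E^-(\bar q_i)$. Its norm is $O(N^{-3/2})$, so it changes the density of $\gamma_Z$ by a factor $1+O(1/N)$ on $\mathcal G$. Consequently,
$$\int\kappa_i\mathbf 1_{E^+(\bar q_i)}\,d\gamma_Z\le2\int\kappa_i\mathbf 1_{E^-(\bar q_i)}\,d\gamma_Z+\gamma_Z(\mathcal G^c)\le2m+3\gamma_Z(\mathcal G^c)\le3m.$$

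The integrand on the left is a function of $(h^-,U\bar q_i)$. Under $\gamma_Z$ this pair is independent of $\omega_i^\perp\equiv(I-\bar q_i\bar q_i')\omega$. Since $|g|\le N^{1/4}/2$ w.h.p.,
$$m\big(h\in\mathcal G,\ q\in\Delta_i,\ |\omega_i^\perp|>N^{1/4}\big)\le Ce^{-c\sqrt N}m.$$

Sum the bounds of Steps 1 and 2 over the polynomially many cells, and add $\gamma_Z(\mathcal G^c)$. Outside a set of weight $o_p(1)\,m$, we obtain
$$|\omega|\ge c_1\sqrt N\qquad\text{and}\qquad\big|q-\omega/|\omega|\big|\le CN^{-1/4}.\tag{A.4}$$

**Step 3: $\omega$ concentrates.** Write $Z_U=Z^\circ+ug'$, where $Z^\circ=(I-uu')Z_U$. Condition on $Z^\circ$ and on the coordinates of $Z$ outside $Z_U$, all of which are independent of $g$. The function $\mathbf 1_{\mathbb B}(h)\,\kappa(\mathcal Q_K(\mu(h)))$ is nonrandom. Hence, as a function of $g$,
$$\log m(g)=\Lambda(g)-|g|^2/2,\qquad\Lambda(g)=\log\int e^{g'\omega}\,\zeta(d\omega),$$
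for a compactly supported measure $\zeta$ that does not depend on $g$.

Consider the probability measure for $h$ that is proportional to $\mathbf 1_{\mathbb B}\,\kappa(\mathcal Q_K(\mu(h)))\,\gamma_Z(dh)$. Under it, $\omega$ has mean $\bar\omega=\nabla\Lambda(g)$ and total variance $\sigma^2=\operatorname{tr}\nabla^2\Lambda(g)$.

Because $\kappa\le1$, the argument for Lemma A.3(b) gives $|\nabla\log m|^2=|\bar\omega-g|^2\le-2\log m$. Thus $\sqrt{-2\log m(g)}$ is 1-Lipschitz.

Fix $R$, and suppose that $m(g)\ge e^{-C_0N}$ for some $|g|\le R$. This event depends only on the conditioning variables. On it, $|\nabla\Lambda|\le\sqrt{2C_0N}+3R$ throughout the ball $|g|\le R$. The density of $g$ is at most one, so the divergence theorem bounds the conditional expectation:
$$E\big[\sigma^2\mathbf 1\{|g|\le R\}\big]\le\int_{|g|\le R}\operatorname{tr}\nabla^2\Lambda\,dg\le C_R\sqrt N.$$
Since $g$ is tight and $m\ge e^{-C_0N}$ w.h.p., it follows that $\sigma^2=O_p(\sqrt N)$.

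**Step 4: Conclusion.** Let $M_T\to\infty$. By Chebyshev's inequality, $|\omega-\bar\omega|\le\sqrt{M_T}\,N^{1/4}$ outside a set of weight $o_p(1)\,m$. Let $\widetilde q=\bar\omega/|\bar\omega|$, chosen arbitrarily if $\bar\omega=0$. We have $\big|\omega/|\omega|-\widetilde q\big|\le2|\omega-\bar\omega|/|\omega|$. Hence (A.3) and (A.4) give
$$\overline P_T\big(|q-\widetilde q|>C\sqrt{M_T}\,N^{-1/4}\big)\overset p\to0.$$

To replace $\widetilde q$ by a function of the data, let $r_T(x)=\inf\{r:\overline P_T(|q-x|>r)\le1/3\}$. Let $\widehat q_T$ be the first point, in a fixed countable dense subset of the sphere, at which $r_T<\inf r_T+1/T$. By subadditivity, two sets with credibility at least $2/3$ intersect. So for every unit vector $x$ and every $r$,
$$\overline P_T(|q-x|>r)\le1/3\ \Longrightarrow\ |\widehat q_T-x|\le2r+1/T.\tag{A.5}$$
Apply (A.5) with $x=\widetilde q$. For fixed $k$, $\Theta_k(\mu(h))=\Theta_k+O(T^{-2/5})$ on $\mathbb B$. This proves part (a).

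For part (b), take the robust $\kappa$. The lower bound follows from $m\ge e^{-C_0N}$ and Lemma A.1(b). By Lemma A.3(b) and (d), w.h.p. $f(Z_Uq)\le-|\nabla f(Z_Uq)|^2/2\le-cN$ for all unit vectors $q$. Sum Lemma A.4(b) over the cells, add $\gamma_Z(\mathcal G^c)$, and apply Lemma A.1(b) again. This gives the upper bound. ∎

### A.5. Proof of Theorem 3.2

By density we may take $Q^*\in\mathcal Q^\circ$. Let $q^*=Q^*e_1$ and $\epsilon\in(0,1)$. For $\theta\in\mathbb R$, define $F_\theta(q)\equiv f(Z^\circ q+\theta u)$, so that $f(Z_Uq)=F_{g'q}(q)$.

The gradient of $F_\theta$ along the sphere is $(I-qq')Z^{\circ\prime}\nabla f(Z^\circ q+\theta u)$. The matrix $Z^\circ(I-qq')$ is independent of $Z^\circ q$. Given $Z^\circ q$, the gradient is therefore centered normal, with covariance at most $|\nabla f|^2I$. By Lemma A.3(b), its moment of order $2n$ is at most $(C\sqrt N)^{2n}$ once $N\ge\theta^2$.

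Morrey's inequality bounds the oscillation of a function on the sphere by a constant times the $L^{2n}$ norm of its gradient. Hence there is $C_2$, not depending on $\theta$, such that
$$P\big(\max F_\theta-\min F_\theta\le C_2\sqrt N\big)\ge1/2\qquad\text{for }N\ge\theta^2.\tag{A.6}$$

Fix a large $R$ and let $\theta_1=R(1-\epsilon^2/8)+1$. Consider the event on which $|g-Rq^*|\le1$, $|Z^\circ|\le2n\sqrt N$, and the bound in (A.6) holds at $\theta_1$. Since $g$ and $Z^\circ$ are independent, its probability is bounded away from zero.

On this event, $g'q^*\ge R-1$, and $g'q\le\theta_1$ whenever $|q-q^*|\ge\epsilon/2$. By Lemma A.3(d), for large $N$ every map $\theta\mapsto F_\theta(q)$ has slope at least $c\sqrt N$ on $[-R-1,R+1]$, where $c$ does not depend on $R$. So for $|q-q^*|\ge\epsilon/2$,
$$f(Z_Uq)\le F_{\theta_1}(q)\le F_{\theta_1}(q^*)+C_2\sqrt N\le f(Z_Uq^*)-\big[c(R\epsilon^2/8-2)-C_2\big]\sqrt N.$$
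Choose $R$ so that the bracket is at least one.

The $O_p(1)$ terms in Lemma A.4 are at most $N^{1/4}$ w.h.p. Summing over the cells that meet $\{|q-q^*|>\epsilon\}$ gives
$$m(|q-q^*|>\epsilon)/m\le N^Ce^{-\sqrt N+2N^{1/4}}+e^{-N}$$
on an event whose probability is bounded away from zero. By (A.3) and (A.5), $|\widehat q_T-q^*|\le2\epsilon+1/T$ with probability bounded away from zero. Since $\epsilon$ is arbitrary, the theorem follows. ∎

### A.6. Proofs of Theorems 5.1 and 5.2

**Proof of Theorem 5.1.** (a) The inclusion in $\mathcal U$ follows from Lemmas A.1(b) and A.2(b), since $\widehat K\to\infty$.

For the other inclusion, fix $r$ and let $k'=\min(K,b-r)$. W.h.p. $\widehat K\le k'$. By Chebyshev's inequality, the expected $\gamma_Z$-probability that $|\xi_k|>c_{\mathcal F}\rho^{k-b}$ for some $k\le k'$ is at most $C\rho^{2r}$. Apply Lemmas A.1(b) and A.2(c), and let $r\to\infty$.

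(b) By (a) and the density of $\mathcal Q^\circ$, with posterior probability tending to one the set $\mathcal Q_{\widehat K}(\mu)$ is nonempty and the bounds it implies are within any $\epsilon$ of $\underline v_h$ and $\overline v_h$. So, w.h.p., every band with robust credibility at least $1-\alpha$ contains $\times_h[\underline v_h+\epsilon,\overline v_h-\epsilon]$. Also, the band $\times_h[\underline v_h-\epsilon,\overline v_h+\epsilon]$ has credibility tending to one. This proves consistency of the shortest intervals.

By Lemma A.1, the ellipsoid $\{W_T\le T^{1/10}\}$ has posterior probability tending to one and lies in $\mu(\mathbb B)$ w.h.p. The calibrated ellipsoid is therefore contained in $\mu(\mathbb B)$ w.h.p., and Lemma A.2(b) bounds its projection from outside.

Finally, the standard posterior of $Q$ has a $\nu$-density proportional to $\Pi_T(Q\in\mathcal Q_{\widehat K}(\mu))$. This tends to one on $\mathcal Q^\circ$ and to zero outside $\mathcal Q_\infty$. Bounded convergence gives the last claim.

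(c) For fixed $l$, $S\Theta_l(\widehat\mu)\overset p\to S\Theta_l\ne0$, so $\widehat K\to\infty$ in probability. Now fix $r$. If $b-r>K$, then $\widehat K<b-r$. Otherwise, Lemmas A.1(a) and A.2(a) give $\sqrt T\,\Theta_{b-r}(\widehat\mu)=O_p(1)$, so $\widehat K<b-r$ w.h.p. ∎

**Proof of Theorem 5.2.** By Lemma A.1(a), $W_T(\mu_0)=|Z|^2+o_p(1)$. The $\chi^2_d$ densities with $d\ge2$ are uniformly bounded, so the Wald ellipsoid contains $\mu_0$ with probability tending to $1-\alpha$. This gives the coverage claim.

W.h.p. the ellipsoid lies in $\mu(\mathbb B)$. By Lemma A.2(b), the band is then contained in $\times_h[\underline v_h-\epsilon,\overline v_h+\epsilon]$ for any fixed $\epsilon>0$.

For the opposite inclusion, fix $Q\in\mathcal Q^\circ$. As in Appendix A.3, there are uniformly bounded vectors $\iota_1,\dots,\iota_K$ such that all entries of $S\sum_{l=1}^k\Theta_{k-l}\iota_l$ equal one for $1\le k\le K$. Let $h$ agree with $Z$, except that
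$$h_l=Z_l(I-qq')+T^{-1/8}\iota_lq',\qquad l=1,\dots,K.$$
W.h.p. $h\in\mathbb B$, and all entries of $S\xi_k(h)q$ equal $T^{-1/8}$ for $1\le k\le K$. By Lemma A.2(a) and (c), $Q\in\mathcal Q_K(\mu(h))$. Moreover,
$$W_T(\mu(h))=\sum_{l\le K}|Z_lq|^2+o_p(1)=nK(1+o_p(1)),$$
while $\chi^2_{d,1-\alpha}=d(1+o(1))$ and $d\ge2nK$. So $\mu(h)$ lies in the ellipsoid w.h.p., and the band contains responses within $o(1)$ of those of $(\mu_0,Q)$. Since $\mathcal Q^\circ$ is dense in $\mathcal Q_\infty$, the band is consistent. ∎
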